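# ARCBIP Needs $\Theta(\epsilon^{-26/9})$ Iterations in the Worst Case to Make the Constraint Violation Stationary at a Fixed Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm ARCBIP of Pei, Guo and Zhu combines an interior-point framework with adaptive cubic regularisation. For a fixed barrier parameter, its authors showed that the scaled gradient of the squared constraint violation tends to zero, and they left the evaluation complexity open. We find the sharp worst-case rate in this convergence theorem. Under Lipschitz continuous first derivatives, bounded data along the run and a Cauchy decrease condition, this gradient falls below $\epsilon$ within $O(\epsilon^{-26/9})$ iterations. The exponent is attained with six variables and three constraints, even with exact Hessians, exact subproblem solutions and any prescribed number of uniformly bounded derivatives. The example depends on $\epsilon$ and starts from very small slack variables. If the initial and smallest regularisation weights are of order $\sqrt\epsilon$, the sharp order becomes $\epsilon^{-3}$. Both orders exceed the $\epsilon^{-2}$ of steepest descent. The loss comes from sharing one weight between the normal and tangential steps, and rescaling the normal weight gives an $O(\epsilon^{-2})$ bound.

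**Keywords:** Nonlinear constrained optimization, Interior-point method, Adaptive regularisation using cubics, Evaluation complexity, Lower bound

## 1 Introduction

Methods for constrained problems usually start from infeasible points, so their first task is to reduce the constraint violation. We study the cost of this task for the problem

$$\min_x\ f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with smooth $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$. Without a constraint qualification, a local method can only be expected to reach a stationary point of the violation.

Cubic regularisation is attractive because of its worst-case behaviour. On unconstrained problems with Lipschitz Hessians it finds a gradient of norm $\epsilon$ in $O(\epsilon^{-3/2})$ evaluations [3, 4], while steepest descent needs $O(\epsilon^{-2})$. Cartis, Gould and Toint [5] showed that these exponents are sharp.

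The same two exponents appear for stationarity of the violation of equality constraints. Methods that use second derivatives of the violation achieve $O(\epsilon^{-3/2})$ [6, 7]. Berahas, Shi and Zhou [8] and O'Neill and Tang [9] obtained $O(\epsilon^{-2})$ for sequential quadratic programming methods with possibly rank-deficient Jacobians. Under uniform full-rank assumptions, $O(\epsilon^{-3/2})$ bounds for optimality have been given by Dimou and O'Neill [10] for a sequential cubic method, and by Pei et al. [11] for a line-search interior-point method.

Pei, Guo and Zhu [1] obtained ARCBIP by replacing the trust regions in the interior-point method of Byrd, Gilbert and Nocedal [2] with cubic terms. Their Theorem 1 states that, for a fixed barrier parameter and without a constraint qualification,

$$\kappa_k:=\left\|\begin{pmatrix}A_k\\ Y_k\end{pmatrix}(g_k+y_k)\right\|\to0 .$$

Here $y_k$ is the slack vector, $Y_k=\operatorname{diag}(y_k)$, and the columns of $A_k$ are the constraint gradients. They name the evaluation complexity of ARCBIP as future work. We know of no earlier upper or lower bound for it.

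In this paper we determine how far that theorem can be made quantitative. Let $\underline\sigma\le1$ be the smallest regularisation weight that the algorithm allows. Under the assumptions of Section 3, Theorem 1 gives $\kappa_k\le\epsilon$ within

$$O\big(\min\{\epsilon^{-3},\ \underline\sigma^{-2/9}\epsilon^{-26/9}\}\big)$$

iterations, apart from a logarithm of the initial weight. Theorem 3 attains this order when $\epsilon/\underline\sigma^2$ is small and the initial weight is within a fixed factor of $\underline\sigma$. It applies to every weight update that is determined by the outcomes of earlier iterations. Theorem 2 shows that a rescaled normal weight gives $O(\epsilon^{-2})$. We do not bound the cost of reaching optimality, or of the loop that reduces the barrier parameter.

The exponent has the following origin. A trust region gives the normal and tangential steps a common length scale. A shared cubic weight $\sigma$ does not: the normal step can have length $\sqrt{\epsilon/\sigma}$ while the tangential step is much longer. The second-order constraint error of the tangential step is multiplied by the penalty parameter $\nu$, as in the Maratos effect [12]. This can force $\sigma$ up until the normal step gains only $\epsilon^2\nu^{-2/3}$ per iteration. Moreover, $\nu$ can reach order $\epsilon^{-4/3}$ before $\kappa_k$ falls below $\epsilon$. Thus $26/9=2+\frac23\cdot\frac43$.

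Section 2 recalls the algorithm, Section 3 proves the upper bounds, and Section 4 constructs the example. Section 5 concludes. The lemmas are proved in Appendix A.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $y^{(i)}$ for a component of $y$, and $g^+$ for the componentwise positive part of $g$. The iteration index is omitted when no confusion can arise.

## 2 ARCBIP for a Fixed Barrier Parameter

For $\mu>0$, the inner loop of ARCBIP treats the barrier problem

$$\min_{x,\ y>0}\ \varphi(x,y):=f(x)-\mu\sum_{i=1}^m\ln y^{(i)}\quad\text{subject to}\quad c(x,y):=g(x)+y=0. \tag{2}$$

We restate it in scaled variables. A step $s=(s_x,s_y)$ leads to the trial point $(x_k+s_x,\ y_k+Y_ks_y)$. The scaled Jacobian is $J_k=(A_k^T\ \ Y_k)$, so $\kappa_k=\|J_k^Tc_k\|$. The quadratic model of the change in $\varphi$ is

$$q_k(s)=\nabla f_k^Ts_x-\mu e^Ts_y+\tfrac12s_x^TB_ks_x+\tfrac\mu2\|s_y\|^2 .$$

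By *exact Hessians* we mean $B_k=\nabla^2f(x_k)+\sum_i\lambda_k^{(i)}\nabla^2g^{(i)}(x_k)$. Here $\lambda_k$ is the least-squares multiplier of [1], which minimises $\|(\nabla f,-\mu e)+J^T\lambda\|$. It is evaluated at the previous iterate, or at the starting point initially. Evaluating it at the current iterate would change nothing below.

### 2.1 Normal and Tangential Steps

Fix $\xi,\tau\in(0,1)$ and put $\tilde\sigma_k=\sigma_k/\xi^3$. The step is $s_k=u_k+v_k$, where the normal step $u_k$ and the tangential step $v_k$ approximately solve

$$\min_u\ \tfrac12\|c_k+J_ku\|^2+\tfrac{\tilde\sigma_k}3\|u\|^3\quad\text{s.t.}\quad u_y\ge-\xi\tau e, \tag{3}$$

$$\min_v\ q_k(u_k+v)+\tfrac{\sigma_k}3\|v\|^3\quad\text{s.t.}\quad J_kv=0,\quad (u_k+v)_y\ge-\tau e. \tag{4}$$

The associated reductions are

$$\Delta_k=\|c_k\|-\|c_k+J_ku_k\|,\qquad \mathrm{npred}_k=\Delta_k-\tfrac{\tilde\sigma_k}3\|u_k\|^3,$$

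$$\mathrm{tpred}_k=q_k(u_k)-q_k(s_k)-\tfrac{\sigma_k}3\|v_k\|^3 .$$

We require the following conditions, with a constant $\gamma>0$.

- **(C1)** $u_k\in\operatorname{range}(J_k^T)$, $J_kv_k=0$ and $(s_k)_y\ge-\tau e$.
- **(C2)** $\|c_k\|\,\mathrm{npred}_k\ge\gamma\kappa_k\min\{\kappa_k,\sqrt{\kappa_k/\tilde\sigma_k},1\}$.
- **(C3)** $\mathrm{tpred}_k\ge0$.

Condition (C2) plays the role of [1, Lemma 2]. We impose it directly because, when $\|c_k\|>3$ and $\sigma_k$ is large, the solution of (3) has $\mathrm{npred}_k<0$. For $\|c_k\|\le2$ it follows from the normal Cauchy decrease condition of [1].

**Lemma 1.** *Let $\kappa_k>0$, $\|c_k\|\le2$ and $\|J_k\|\le L$, with $L\ge1$. Let $u^c$ solve (3) along the ray spanned by $-J_k^Tc_k$. Any step with $\mathrm{npred}(u)\ge\gamma_n\,\mathrm{npred}(u^c)$, where $\gamma_n>0$, satisfies (C2) with $\gamma=\gamma_n\xi\tau/(18L^2)$. The exact solution of (3) satisfies this hypothesis with $\gamma_n=1/9$.*

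The proof is in Appendix A.1.

### 2.2 Merit Function

The merit function is $\varphi+\nu_k\|c\|$. Its decrease at the trial point is $\mathrm{ared}_k$, and

$$\mathrm{pred}_k=-q_k(s_k)-\tfrac{\sigma_k}3\|s_k\|^3+\nu_k\Delta_k,\qquad \rho_k=\mathrm{ared}_k/\mathrm{pred}_k .$$

Put $\psi_k=\frac{\sigma_k}3(\|s_k\|^3-\|v_k\|^3)$ and fix $\delta\in(0,1)$. In this notation, the penalty update of [1] is

$$\tilde\nu_k=\max\left\{\frac{q_k(s_k)+\frac{\sigma_k}3\|s_k\|^3}{\Delta_k-\delta\,\mathrm{npred}_k},\ \frac{\psi_k}{\Delta_k-\frac12\mathrm{npred}_k}\right\},\qquad
\nu_k=\begin{cases}\nu_{k-1}&\text{if }\tilde\nu_k\le\nu_{k-1},\\ \max\{\tilde\nu_k,1.5\nu_{k-1}\}&\text{otherwise.}\end{cases} \tag{5}$$

It guarantees

$$\mathrm{pred}_k\ge\delta\nu_k\,\mathrm{npred}_k. \tag{6}$$

The denominators in (5) lie in $[(1-\delta)\Delta_k,\Delta_k]$ and $[\frac12\Delta_k,\Delta_k]$, respectively. We shall also use

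$$q(s)+\tfrac\sigma3\|s\|^3=q(u)-\mathrm{tpred}+\psi,\qquad 0\le\psi\le\tfrac12\sigma\|s\|\|u\|^2. \tag{7}$$

The bounds on $\psi$ hold because $u\perp v$ and $t_1^3-t_2^3\le\frac32t_1(t_1^2-t_2^2)$ for $t_1\ge t_2\ge0$.

### 2.3 Description of the Algorithm

The inputs are $x_0$, $y_0>0$, $\nu_{-1}>0$, weights $\sigma_0\ge\underline\sigma>0$, and constants $0<\eta_1\le\eta_2<1$ and $0<\gamma_3<1<\gamma_1<\gamma_2$. Iteration $k$ has three steps.

1. Compute $u_k$ and $v_k$, and update $\nu_k$ by (5).
2. Accept the trial point if $\rho_k\ge\eta_1$. Otherwise keep the current point and $B_k$.
3. Choose

$$\sigma_{k+1}\in\begin{cases}[\max\{\underline\sigma,\gamma_3\sigma_k\},\ \sigma_k]&\text{if }\rho_k\ge\eta_2\quad\text{(very successful)},\\ [\sigma_k,\ \gamma_1\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2\quad\text{(successful)},\\ [\gamma_1\sigma_k,\ \gamma_2\sigma_k]&\text{if }\rho_k<\eta_1\quad\text{(unsuccessful)}.\end{cases} \tag{8}$$

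We call the case that occurs in (8) the *outcome* of the iteration. An update is *outcome-based* if $\sigma_{k+1}$ is determined by $\sigma_0$, $\underline\sigma$ and the outcomes of iterations $0,\dots,k$. The rule implemented in [1] is of this kind. Each iteration evaluates $f$ and $g$ once.

## 3 Upper Bounds on the Evaluation Complexity

We consider the first $K$ iterations of a run and fix $L\ge1$.

**(AS1)** The derivatives $\nabla f$ and $A$ are $L$-Lipschitz on a convex set containing the iterates and trial points.

**(AS2)** For $k<K$, the norms of $\nabla f_k$, $J_k$, $c_k$ and $B_k$ are at most $L$. For $k\le K$, we have $\varphi(x_k,y_k)\ge\varphi(x_0,y_0)-L$.

**(AS3)** Conditions (C1)–(C3) hold for $k<K$. Also $\underline\sigma\le1$ and $\sigma_0\le L$.

Assumptions (AS1) and (AS2) are quantitative forms of the assumptions of [1] and of its Lemma 1. No rank condition is imposed. In this section, $C$ denotes positive constants that depend only on $L$, $\gamma$, $m$, $\mu$, $\nu_{-1}$ and the constants of Section 2. They do not depend on $\epsilon$, $\underline\sigma$ or $\sigma_0$.

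### 3.1 Preliminary Results

The next two lemmas hold for any positive normal weights $\tilde\sigma_k$.

**Lemma 2.** *Assume (AS1)–(AS3), and let $k<K$ and $\kappa_k>0$. Then*

$$\|u_k\|^2\le\frac{3\kappa_k}{\tilde\sigma_k\|c_k\|},\qquad \sigma_k\|v_k\|^2\le C\Big(1+\|u_k\|+\frac1{\sigma_k}\Big). \tag{9}$$

*If $\rho_k<\eta_2$, then also*

$$\mathrm{npred}_k\le C\|s_k\|^2,\qquad \|s_k\|\le C\nu_k/\sigma_k. \tag{10}$$

The proof is in Appendix A.2.

**Lemma 3.** *Assume (AS1)–(AS3). Suppose that $\mathrm{npred}_k\ge1/T>0$ and $\sigma_k\le\bar\sigma$ for all $k<K$. Then the number $S$ of accepted steps satisfies*

$$S\le CT,\qquad K\le C\big(S+1+\ln(\bar\sigma/\sigma_0)\big).$$

The proof, in Appendix A.3, uses the merit function divided by the penalty parameter, as in [1, 2].

Now let $\tilde\sigma_k=\sigma_k/\xi^3$ and $\kappa_k>\epsilon$, where $\epsilon\in(0,1]$. Then (C2), (9) and $\kappa_k\le L\|c_k\|$ give

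$$\mathrm{npred}_k\ge C^{-1}\min\{\epsilon^2,\ \epsilon^{3/2}\sigma_k^{-1/2}\},\qquad \sigma_k\|u_k\|^2\le 3L. \tag{11}$$

**Lemma 4.** *Assume (AS1)–(AS3). If $\epsilon\le\underline\sigma^2$ and $\kappa_k>\epsilon$ for all $k<K$, then $\nu_k\le C\underline\sigma^{-1/3}\epsilon^{-4/3}$ for all $k<K$.*

The proof is in Appendix A.4.

### 3.2 Complexity of ARCBIP

**Theorem 1.** *Assume (AS1)–(AS3), and let $\epsilon\in(0,1]$. If $\kappa_k>\epsilon$ for all $k<K$, then*

$$K\le C\big(T+|\ln\sigma_0|\big),\qquad T:=\min\{\epsilon^{-3},\ \underline\sigma^{-2/9}\epsilon^{-26/9}\}.$$

*Proof.* Suppose that $\sigma_k\ge1/\epsilon$ and $\rho_k<\eta_2$. By (9) and (11), $\|s_k\|^2\le C/\sigma_k$. Combining this with (10) and (11) gives

$$\epsilon^{3/2}\sigma_k^{-1/2}\le C\|s_k\|^2\le C\min\{\sigma_k^{-1},\ \nu_k^2\sigma_k^{-2}\}.$$

Hence

$$\sigma_k\le C\min\{\epsilon^{-3},\ \nu_k^{4/3}\epsilon^{-1}\}.$$

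If $\epsilon>\underline\sigma^2$, then $T=\epsilon^{-3}$ and the first term equals $\epsilon^3T^2$. Otherwise Lemma 4 bounds the second term by $C\underline\sigma^{-4/9}\epsilon^{-25/9}=C\epsilon^3T^2$.

The weight increases only when $\rho_k<\eta_2$, and then by a factor of at most $\gamma_2$. Since $\epsilon^3T^2\ge1/\epsilon$, it follows that $\sigma_k\le C\epsilon^3T^2$ for all $k<K$. Now (11) gives $\mathrm{npred}_k\ge1/(CT)$, and Lemma 3 completes the proof. ∎

**Remark 1.** The range condition in (C1) is used only to bound $\psi$ in Lemma 4. Without it, we still have $\psi\le\sigma\|u\|(\|u\|+\|v\|)^2$. By (9) and (11), this is at most $\|u\|$ times a constant depending on $\underline\sigma$. So for fixed $\underline\sigma$ the bound $O(\epsilon^{-26/9})$ holds without the range condition.

### 3.3 A Rescaled Normal Weight

The loss relative to $\epsilon^{-2}$ disappears if the normal step is given the same length scale $\sigma^{-1/2}$ as the tangential step. Weights scaled by a criticality measure are familiar from nonlinear stepsize control [13], and the scale $\sigma^{-1/2}$ is used for the normal step in [10].

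**Theorem 2.** *Replace the normal weight, in (3) and in all subsequent formulas, by*

$$\tilde\sigma_k=\sigma_k\min\{1,\kappa_k\}/\xi^3 .$$

*Assume (AS1)–(AS3), and let $\epsilon\in(0,1]$. If $\kappa_k>\epsilon$ for all $k<K$, then $K\le C(\epsilon^{-2}+|\ln\sigma_0|)$.*

*Proof.* We have $\kappa_k\le L^2$ and $\|c_k\|\ge\epsilon/L$. So (9) and (C2) give

$$\|u_k\|^2\le\frac C{\sigma_k\|c_k\|},\qquad \|c_k\|\,\mathrm{npred}_k\ge C^{-1}\epsilon\min\{\epsilon,\sigma_k^{-1/2}\}.$$

Let $\sigma_k\ge\epsilon^{-2}$. Then $\|u_k\|\le C$, and (9) yields $\|s_k\|^2\le C/(\sigma_k\|c_k\|)$. If also $\rho_k<\eta_2$, then (10) implies $\epsilon\sigma_k^{-1/2}\le C/\sigma_k$, that is, $\sigma_k\le C\epsilon^{-2}$. Therefore $\sigma_k\le C\epsilon^{-2}$ and $\mathrm{npred}_k\ge\epsilon^2/C$ for all $k<K$. Lemma 3 now applies. ∎

## 4 A Matching Lower Bound

We first construct a slow run of a simplified iteration in which the tangential direction can be chosen. We then add one constraint that makes ARCBIP take these directions. Defining a function by interpolation along a prescribed run follows the approach of [5].

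Throughout this section we fix $\mu$, $\nu_{-1}$, the constants $\xi,\tau,\delta,\eta_i,\gamma_i$, and a number $\Gamma\ge1$. We assume that $\underline\sigma\le1$, that $\underline\sigma\le\sigma_0\le\Gamma\underline\sigma$, and that the update (8) is outcome-based.

### 4.1 Guided Runs

Write $x=(a,z,w,p)\in\mathbf R\times\mathbf R\times\mathbf R^2\times\mathbf R^2$. For $b\in(0,1]$, define

$$F(x)=a+z,\qquad h_1(x)=1-bz+\tfrac12\|w\|^2,\qquad h_2(x)=\tfrac12(\|p\|^2-1),$$

and let $h=(h_1,h_2)$. A *guide* at $x$ is a unit vector

$$\omega=-\pi e_a+\sqrt{1-\pi^2}\;\omega',\qquad 0<\pi<1.$$

Here $e_a$ is the unit vector of the coordinate $a$. The unit vector $\omega'$ lies either in the $w$-plane and is orthogonal to $w$, or in the $p$-plane and is orthogonal to $p$. Thus $\nabla h^T\omega=0$ and $\nabla F^T\omega=-\pi$.

A *guided run* is the algorithm of Section 2 with the following changes.

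- There are no slacks or bound constraints. We use $\varphi=F$, $c=h$, $J=\nabla h^T$ and $q(s)=\nabla F^Ts+\frac\mu2\|s\|^2$. The normal step is exact.
- A guide is chosen at each new iterate and kept after rejections. The tangential step is $v=\ell\omega$, where $\ell>0$ solves $\mu\ell+\sigma\ell^2=\pi$. This gives $\mathrm{tpred}>0$.
- The tests $\rho\ge\eta_i$ are replaced by $\rho>\eta_i$.

The run is *regular* if $\tilde\nu_k\ne\nu_{k-1}$ at every iteration.

The gradients of $h_1$ and $h_2$ are orthogonal, with norms $\alpha_1=(b^2+\|w\|^2)^{1/2}$ and $\alpha_2=\|p\|$. Suppose that $h>0$. The optimality condition for the normal step gives $u=-\sum_iU_i\nabla h_i/\alpha_i$, where

$$\tilde\sigma\|u\|\,U_i=\alpha_i\bar h_i,\qquad \bar h_i:=h_i-\alpha_iU_i\in(0,h_i),\qquad \|u\|^2=U_1^2+U_2^2. \tag{12}$$

At the trial point, $h$ takes the value

$$h^{\mathrm{tr}}=\bar h+\tfrac12\big(\|s_w\|^2,\ \|s_p\|^2\big).$$

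Put $E=\|h^{\mathrm{tr}}\|-\|\bar h\|$. Then $0\le E\le\frac12\|s\|^2$ and

$$\nabla F^Ts=\frac{bU_1}{\alpha_1}-\pi\ell,\qquad \mathrm{ared}=-\nabla F^Ts+\nu(\Delta-E),\qquad \mathrm{ared}-\mathrm{pred}\ge\tfrac\sigma3\|s\|^3-\nu E. \tag{13}$$

### 4.2 A Slow Guided Run

For a small parameter $\beta>0$, set

$$r=\beta^9\underline\sigma^2,\qquad b=\beta^{12}\underline\sigma^3,\qquad \sigma_*=\frac1{\beta b^2}.$$

The tolerance will be a constant multiple of $r$. We have

$$b=o(r),\qquad b^{3/2}\underline\sigma^{-1/2}=r^2,\qquad b\beta^{3/2}=r^{3/2},\qquad \sigma_*=\beta^2/r^3. \tag{14}$$

The symbols $o$, $O$, $\sim$ and $\asymp$ refer to $\beta\to0$. They are uniform in the iteration index, in $\underline\sigma$ and $\sigma_0$, and in the update rule.

The run starts at $a=z=0$, $w=0$ and a point $p$ with $h_2=2\theta r$, where $\theta$ is a small constant. It has two phases.

**The climb.** While $h_1>4/5$, take a guide in the $p$-plane, with $\pi$ chosen so that $\ell=\sqrt{2\theta r}$. At the first iterate with $h_1\le4/5$, take a guide in the $w$-plane, with $\pi$ chosen so that $\ell=\theta r$. This step ends the climb.

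**The descent.** From then on, take guides in the $w$-plane with $\pi=\beta$.

During the climb, normal steps follow the very small slope $b$. This raises both the objective and the penalty parameter to order $1/b$. Meanwhile, the tangential steps keep renewing a violation $h_2\asymp r$, so the stationarity measure stays above the tolerance. During the descent, the iterates circle $w=0$ at a distance of order $r$, and the accumulated objective value is spent very slowly.

**Lemma 5.** *There is a constant $\theta\in(0,1/3]$ such that, for all small $\beta$, the climb is finite and all its iterations are very successful. Moreover:*

1. *At its iterations, $w=0$, $0.79\le h_1\le1$, $\theta r/2\le h_2\le r$, $F\ge0$ and $\|s\|=o(1)$.*
2. *It is regular, and from $k=1$ onward $\nu_k$ equals a fixed value $\nu\in[1/b,\,5/b]$.*
3. *It ends at a point with $\|w\|\sim\theta r$, $bz=1/5+o(1)$, $0<h_2=o(r)$ and $F\ge1/(6b)$.*

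The proof is in Appendix A.5.

**Lemma 6.** *There are positive constants $\theta_-\le\theta/2$, $\theta_+$ and $\theta_2$ with the following property for all small $\beta$. During the first $\lfloor\theta_2(\beta b)^{-2}\rfloor$ iterations of the descent, $\tilde\nu_k<\nu$, $\sigma_k\le100\gamma_2\sigma_*$ and $\|s_k\|=o(1)$. All the iterates generated satisfy*

$$\theta_-r\le\|w\|\le\theta_+r,\qquad 0.7\le h_1\le1,\qquad 0<h_2\le r,\qquad F\ge0 .$$

The proof is in Appendix A.6.

### 4.3 Sharpness of the Complexity Bound

The next lemma turns a guided run into a run of ARCBIP.

**Lemma 7.** *Consider $K$ iterations of a regular guided run, with iterates $\bar x_k$ satisfying $h(\bar x_k)>0$. Suppose that its iterates and trial points lie in*

$$\Omega=\{x:\ F(x)>-1,\ |bz|<1,\ \|w\|<1,\ \|p\|<2\}.$$

*Let $N\ge2$ be an integer. There are $C^\infty$ functions $f:\mathbf R^6\to\mathbf R$ and $g:\mathbf R^6\to\mathbf R^3$, and a slack vector $y_0>0$, with the following properties.*

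1. *The function $g$, and all derivatives of $f$ and $g$ of orders $1,\dots,N$, are bounded on $\mathbf R^6$ by a constant depending only on $N$. Also $f\ge-4$, and $g<0$ at some point.*
2. *Start ARCBIP at $(\bar x_0,y_0)$, with exact Hessians and exact solutions of (3) and (4). For $k<K$, it has the same outcomes and weights as the guided run, satisfies (C1) and (C3), and has $B_k=\mu I$ and $c_k>0$.*
3. *The data can be chosen so that, to any prescribed accuracy and up to padding with zeros, the following hold for $k<K$:*
$$x_k\approx\bar x_k,\qquad y_k\approx0,\qquad g_k\approx h(\bar x_k),\qquad A_k\approx\nabla h(\bar x_k).$$
*In the same sense, $f(x_0)\approx F(\bar x_0)$, and $\varphi(x_k,y_k)-\varphi(x_0,y_0)\approx F(\bar x_k)-F(\bar x_0)$ for $k\le K$.*

The proof is in Appendix A.7.

**Theorem 3.** *Fix the constants listed at the start of this section and an integer $N\ge2$. There are $L,\gamma,\theta_0,\theta_1>0$ with the following property. Let $\underline\sigma\le1$, $\underline\sigma\le\sigma_0\le\Gamma\underline\sigma$ and $0<\epsilon\le\theta_0\underline\sigma^2$, and let the update (8) be outcome-based. Then there are a strictly feasible problem (1) with $n=6$ and $m=3$, a starting point, and an integer*

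$$K\ge\theta_1\,\underline\sigma^{-2/9}\epsilon^{-26/9}$$

*such that:*

1. *The functions are $C^\infty$, their derivatives of orders $1,\dots,N$ are bounded by $L$ on $\mathbf R^6$, and $f\ge f(x_0)-L$.*
2. *The run with fixed $\mu$, exact Hessians and exact solutions of (3) and (4) satisfies (AS1)–(AS3).*
3. *For every $k<K$,*
$$\kappa_k>2\epsilon,\qquad \|A_kg_k^+\|>2\epsilon,\qquad \tfrac12\le\|g_k^+\|\le\|c_k\|\le2 .$$

*Proof.* Choose $\beta$ so that $\epsilon=\theta_-r/8$, that is,

$$\beta=\big(8\epsilon/(\theta_-\underline\sigma^2)\big)^{1/9}.$$

For $\theta_0$ small, Lemmas 5 and 6 apply. They give a regular guided run of length

$$K\ge\lfloor\theta_2(\beta b)^{-2}\rfloor=\lfloor\theta_2\beta^{-26}\underline\sigma^{-6}\rfloor\ge\theta_1\underline\sigma^{-2/9}\epsilon^{-26/9}.$$

Its iterates satisfy $h>0$ and $F\ge0=F(\bar x_0)$. Its steps have length $o(1)$, so all iterates and trial points lie in $\Omega$.

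During the climb, $\|\nabla h\,h\|\ge\alpha_2h_2\ge\theta r/2$. During the descent, $\|\nabla h\,h\|\ge\alpha_1h_1\ge0.7\theta_-r$. Both bounds exceed $5\epsilon$. Throughout, $0.7\le\|h\|\le1+r$.

Apply Lemma 7 with sufficiently high accuracy. This yields statements 1 and 3, together with (AS1), (AS2), (C1) and (C3), for a constant $L\ge\Gamma$ independent of $\epsilon$ and $\underline\sigma$. Since $\|c_k\|\le2$, Lemma 1 gives (C2). ∎

**Corollary 1.** *Let $m=3$, $n\ge6$, $L$ be sufficiently large and $\gamma$ sufficiently small. Fix $\mu$ and an outcome-based update. Among runs satisfying (AS1)–(AS3), the worst-case number of iterations needed to obtain $\kappa_k\le\epsilon$ is, as $\epsilon\to0$,*

- *$\Theta(\epsilon^{-26/9})$ if $\sigma_0$ and $\underline\sigma\le1$ are fixed;*
- *$\Theta(\epsilon^{-3})$ if $\sigma_0=\underline\sigma=\sqrt{\epsilon/\theta_0}$.*

*Proof.* Combine Theorems 1 and 3, taking $\Gamma=\sigma_0/\underline\sigma$ and adding unused variables if $n>6$. ∎

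**Remark 2.** The lower bound is insensitive to several choices.

- Statement 3 of Theorem 3 also rules out the stopping tests $\kappa_k\le\epsilon\|c_k\|$ and $\|A_kg_k^+\|\le\epsilon$, and every small tolerance on feasibility. In particular, the inner loop of [1] is not left if its stopping tolerance is below $1/2$.
- By Lemma 3, the number of accepted steps, and hence of derivative evaluations, has the same order as $K$.
- Since $c_k>0$, the slack reset $y\leftarrow\max\{y,-g(x)\}$ of [2] would not change any iterate.
- The reduced subproblem in [1] writes the tangential cubic term in unscaled variables. This gives the same steps in our example, because their slack components vanish.

**Remark 3.** The problem in Theorem 3 depends on $\epsilon$, and its initial slacks are very small, with no quantitative lower bound. The constants in Theorem 1 do not depend on how small the slacks are, so the two theorems concern the same class of runs. We do not prove the lower bound for the particular start $y_0=e$.

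## 5 Conclusion

For a fixed barrier parameter and under (AS1)–(AS3), ARCBIP makes the constraint violation $\epsilon$-stationary in $O(\epsilon^{-26/9})$ iterations. Neither exact Hessians, nor exact steps, nor bounds on finitely many higher derivatives improve this exponent. The cause is the shared regularisation weight, and a rescaled normal weight gives $O(\epsilon^{-2})$.

Two questions remain. One is the complexity of the full algorithm, including optimality and the barrier updates. The other is whether the worst case improves when the run starts from slacks of order one.

## Appendix A Proofs of Lemmas

### A.1 Proof of Lemma 1

Let $M$ be the objective of (3), and put $Q(u)=\frac12\|c\|^2-\frac12\|c+Ju\|^2$. Let $u$ be either $u^c$ or the exact solution. It minimises $M$ on the segment $[0,u]$, so

$$-c^TJu\ge\|Ju\|^2+\tilde\sigma\|u\|^3 .$$

Hence $Q(u)\ge\tilde\sigma\|u\|^3$. Also $Q(u)\le\|c\|\Delta\le2Q(u)$. Since $\|c\|\le2$, we obtain

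$$\tfrac13Q(u)\le\|c\|\,\mathrm{npred}(u)\le2Q(u),\qquad \tfrac23Q(u)\le M(0)-M(u)\le Q(u). \tag{15}$$

The point $-tJ^Tc/\kappa$ is feasible for $t=\min\{\kappa/L^2,\sqrt{\kappa/\tilde\sigma},\xi\tau\}$. Therefore

$$Q(u^c)\ge M(0)-M(u^c)\ge t\kappa-\tfrac12L^2t^2-\tfrac13\tilde\sigma t^3\ge t\kappa/6 .$$

With (15), this proves the first claim. For the exact solution $u$, (15) gives $Q(u)\ge\frac23Q(u^c)$, and then $\mathrm{npred}(u)\ge\frac19\mathrm{npred}(u^c)$. ∎

### A.2 Proof of Lemma 2

Convexity of the norm gives $\Delta\le\kappa\|u\|/\|c\|$. Since $\mathrm{npred}\ge0$, we have $\frac13\tilde\sigma\|u\|^3\le\Delta$. This proves the first bound in (9).

By (C3) and (AS2),

$$\tfrac\sigma3\|v\|^3\le C(1+\|u\|)\|v\|+C\|v\|^2 .$$

Divide by $\|v\|$ if it is nonzero, and use $C\|v\|\le\frac\sigma6\|v\|^2+3C^2/(2\sigma)$. This proves the second bound.

For $t\ge-\tau$ we have $|\ln(1+t)-t|\le t^2/(1-\tau)$. Together with (AS1), (AS2) and $\nu\ge\nu_{-1}$, this gives

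$$\mathrm{ared}\ge\mathrm{pred}+\tfrac\sigma3\|s\|^3-C\nu\|s\|^2 .$$

If $\rho<\eta_2$, then (6) implies

$$(1-\eta_2)\delta\nu\,\mathrm{npred}+\tfrac\sigma3\|s\|^3\le C\nu\|s\|^2 .$$

Both terms on the left are nonnegative, so (10) follows. ∎

### A.3 Proof of Lemma 3

Define

$$\Phi_k=\frac{\varphi(x_k,y_k)-\varphi(x_0,y_0)+L}{\nu_{k-1}}+\|c_k\| .$$

The numerator is nonnegative and $\nu_k$ is nondecreasing. Hence $\Phi_{k+1}\le\Phi_k$ after a rejected step. After an accepted step, (6) gives

$$\Phi_{k+1}\le\Phi_k-\mathrm{ared}_k/\nu_k\le\Phi_k-\eta_1\delta/T .$$

Since $\Phi_K\ge0$ and $\Phi_0\le L/\nu_{-1}+L$, we get $S\le CT$. Finally, (8) gives $\sigma_0\gamma_3^S\gamma_1^{K-S}\le\sigma_K\le\gamma_2\bar\sigma$. Taking logarithms proves the bound on $K$. ∎

### A.4 Proof of Lemma 4

By (9) and (11), $\sigma\|s\|\le C(1+\sqrt\sigma)$ and $\sqrt\sigma\|u\|\le C$. So (7) gives $\psi\le C(\|u\|+\|u\|^2)$. The same bound holds for $q(u)$. By (5), (7) and (C3),

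$$\tilde\nu\le C(\|u\|+\|u\|^2)/\Delta .$$

Insert $\|u\|\le(3\Delta/\sigma)^{1/3}$, and then use $\Delta\ge\mathrm{npred}$ and (11):

$$\tilde\nu\le C\big(\sigma^{-1/3}\Delta^{-2/3}+\sigma^{-2/3}\Delta^{-1/3}\big)\le C\big(\sigma^{-1/3}\epsilon^{-4/3}+\epsilon^{-1}+\sigma^{-2/3}\epsilon^{-2/3}+\sigma^{-1/2}\epsilon^{-1/2}\big).$$

Since $\sigma\ge\underline\sigma\ge\sqrt\epsilon$, the last three terms are each at most $\epsilon^{-1}$, and $\epsilon^{-1}\le\underline\sigma^{-1/3}\epsilon^{-4/3}$. The claim follows from $\nu_k\le\max\{\nu_{-1},\,1.5\max_{j\le k}\tilde\nu_j\}$. ∎

### A.5 Proof of Lemma 5

We begin with estimates that serve both phases. Suppose that $0.7\le h_1\le1$, $0<h_2\le r$ and $\|w\|=O(r)$. By (12),

$$U_1^2\le\alpha_1/\tilde\sigma=O(r/\underline\sigma)=o(1),\qquad U_2\le h_2,\qquad \alpha_2\sim1 .$$

Thus $\bar h_1\sim h_1$. Using (12) and $\Delta=(\|h\|^2-\|\bar h\|^2)/(\|h\|+\|\bar h\|)$, we find

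$$\tilde\sigma\|u\|U_1\sim h_1\alpha_1,\qquad \Delta\sim\alpha_1U_1+\frac{\alpha_2U_2(h_2+\bar h_2)}{2h_1}. \tag{16}$$

Put $\theta_P=\frac12\xi^{3/2}\Gamma^{-1/2}$. Fix $\theta\in(0,1/3]$ so small that

$$\frac{2\theta^2}{\delta\theta_P}<1-\eta_2,\qquad \frac{2\theta^2}{\theta_P}\le\frac1{30}. \tag{17}$$

**The steps.** We argue by induction, assuming that $w=0$, $0.79\le h_1\le1$, $\theta r/2\le h_2\le3\theta r$ and $\sigma\le\sigma_0$. Then $\alpha_1=b$. The prescribed lengths $\ell$ give $\pi=\mu\ell+\sigma\ell^2=o(1)$, so the guides exist.

By (16), $\|u\|^2\ge\|u\|U_1\asymp b/\underline\sigma=\beta^{12}\underline\sigma^2$. Since $U_2\le r$, we have $U_2=o(\|u\|)$. Hence

$$\|u\|\sim U_1\sim(h_1b/\tilde\sigma)^{1/2}\asymp\beta^6\underline\sigma .$$

Put $P=bU_1$. By (14), $\theta_Pr^2\le P\le r^2$ for small $\beta$. Since $\tilde\sigma\|u\|=o(1)$, (12) gives $\bar h_2=o(h_2)$. Therefore

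$$\Delta\sim P+\frac{h_2^2}{2h_1},\qquad \tilde\sigma\|u\|^3\sim h_1P,\qquad \mathrm{npred}\ge P/2. \tag{18}$$

For a guide in the $p$-plane,

$$h_1^{\mathrm{tr}}=h_1-P,\qquad h_2^{\mathrm{tr}}=\bar h_2+\tfrac12\big(U_2^2+(1-\pi^2)\ell^2\big)\sim\theta r .$$

For the last step, $\|s_w\|\sim\theta r$ and $h_2^{\mathrm{tr}}=\bar h_2+\frac12U_2^2=o(r)$. In both cases

$$E\le\tfrac12\|s_w\|^2+\frac{(h_2^{\mathrm{tr}})^2}{2\bar h_1}\le\theta^2r^2 .$$

By (6), (13), (17) and (18),

$$\rho\ge1-\frac{E}{\delta\,\mathrm{npred}}>\eta_2 .$$

So the iteration is very successful, and the induction hypotheses persist until the last step.

Each step raises $bz$ by $P\asymp r^2$. The climb is therefore finite and ends with $bz=1/5+o(1)$. Since $\pi\ell=O(r)=o(U_1)$, each step raises $F$ by $(1-o(1))U_1$, while it raises $z$ by $U_1$. This proves statements 1 and 3.

**The penalty parameter.** We have $\|s\|^2=O(r+U_1^2)=o(U_1)$. So the first numerator in (5) is asymptotic to $U_1=P/b$, and the second is $o(U_1)$. The first denominator equals $(1-\delta)\Delta+\frac\delta3\tilde\sigma\|u\|^3$. By (18),

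$$\tilde\nu_k\sim\frac1{bZ_k},\qquad Z_k:=(1-\delta)\Big(1+\frac{h_2^2}{2h_1P}\Big)+\frac\delta3h_1 ,$$

where the right-hand side is evaluated at iteration $k$.

Put $Z_*=1-2\delta/3\in(1/3,1)$, and let $P_k$ be the value of $P$ at iteration $k$. Then $Z_k\ge0.79Z_*$ for all $k$. By (17),

$$Z_0=Z_*+2(1-\delta)\theta^2r^2/P_0\le1.1Z_* .$$

At $k=1$ we have $h_1\sim1$ and $h_2\sim\theta r$. Also $P_1\ge(1-o(1))P_0$, because $\sigma_1\le\sigma_0$. Hence

$$Z_0-Z_1\ge\tfrac32(1-\delta)\theta^2-o(1).$$

For small $\beta$, it follows that $\tilde\nu_0>1.5\nu_{-1}$ and $\tilde\nu_1>\tilde\nu_0$. Since $1.1/0.79<1.5$, we also have $\tilde\nu_k<1.5\tilde\nu_0$ throughout the climb. Thus $\nu_0=\tilde\nu_0$ and $\nu_k=1.5\tilde\nu_0$ for $k\ge1$, and no tie occurs in (5). Finally, $1.5\tilde\nu_0\sim1.5/(bZ_0)$ lies in $[1/b,5/b]$. ∎

### A.6 Proof of Lemma 6

Put $R=\|w\|$ and $C_*=100\gamma_2$. Choose $\theta_+\ge2$ and $0<\theta_-\le\theta/2$ such that

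$$2\xi^{-3/2}(\theta_+/2)^{-3/2}\le\eta_1/2,\qquad (2\theta_-)^{-3/2}\ge6\sqrt{C_*}. \tag{19}$$

We prove by induction that

$$\theta_-r\le R\le\theta_+r,\qquad 0.7\le h_1\le1,\qquad \sigma\le C_*\sigma_*,$$

that $h_2$ stays positive and does not increase, and that the penalty parameter remains $\nu$. Lemma 5 starts the induction and gives $h_2=o(r)$. The implied constants below do not depend on $\theta_2$, which is chosen at the end.

**Trial steps.** We have $\alpha_1\sim R$. By (12), $U_2/U_1=\alpha_2\bar h_2/(\alpha_1\bar h_1)=o(1)$. So (16) gives

$$\|u\|\sim U_1\sim(h_1R/\tilde\sigma)^{1/2},\qquad \Delta\sim RU_1,\qquad \tfrac12\xi^{3/2}\le\frac{\Delta\sqrt\sigma}{R^{3/2}}\le1. \tag{20}$$

The equation for $\ell$ gives $\ell\le\beta/\mu$, so $\|s\|=o(1)$. It also gives

$$\Big(1-\frac\mu{\sqrt{\sigma\beta}}\Big)\frac\beta\sigma\le\ell^2\le\frac\beta\sigma. \tag{21}$$

Next,

$$\|s_w\|^2=(1-\beta^2)\ell^2+U_1^2R^2/\alpha_1^2\sim\|s\|^2,\qquad \|s_p\|=U_2 .$$

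Let $R_{\mathrm{tr}}$ be the value of $R$ at the trial point, so that $R_{\mathrm{tr}}^2-R^2=\|s_w\|^2-2U_1R^2/\alpha_1$. Taking the difference of squares in the definition of $E$, we obtain

$$E\sim\tfrac12\|s\|^2,\qquad \tfrac12(R_{\mathrm{tr}}^2-R^2)=(1+o(1))E-(1+o(1))\Delta. \tag{22}$$

Also $h_2^{\mathrm{tr}}=h_2-\alpha_2U_2+\frac12U_2^2\in(0,h_2]$, because $U_2\le h_2\le\alpha_2$.

**The penalty parameter.** We have $q(u)=O(U_1)$. Since $\sigma\|s\|^2=O(\beta+r)$, (7) gives $\psi=O(U_1)$. Both numerators in (5) are thus at most a constant times $U_1$. As $\Delta\asymp rU_1$, we get $\tilde\nu\le O(1/r)=o(1/b)$. So $\tilde\nu<\nu$ and the penalty parameter is unchanged. Moreover,

$$\mathrm{pred}=\mathrm{tpred}-q(u)-\psi+\nu\Delta\ge(1-o(1))\nu\Delta. \tag{23}$$

**The weight.** Suppose that $\sigma\ge100\sigma_*$. By (21),

$$\sigma\ell\sim\sqrt{\sigma\beta}\ge10/b\ge2\nu .$$

Then (13) and $E\le\frac12\|s\|^2$ give $\rho\ge1$, and the weight does not increase. Hence $\sigma\le C_*\sigma_*$ persists.

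**Accepted steps.** Suppose that $\rho>\eta_1$. By (13), (23) and $\nu\ge1/b$,

$$E\le b\beta\ell+(1-\eta_1+o(1))\Delta .$$

By (14) and (21), $b\beta\ell\le r^{3/2}\sigma^{-1/2}$. So (20) gives

$$E\le\big(2\xi^{-3/2}(r/R)^{3/2}+1-\eta_1+o(1)\big)\Delta. \tag{24}$$

In particular, $\ell^2+U_1^2=O(r^{3/2}\sigma^{-1/2})$. Since $U_1^2\asymp r/\sigma$, this forces $1/\sigma=O(r)$. Hence $\sigma\beta\to\infty$, and $\ell^2\sim\beta/\sigma$ by (21). Substituting this into the same bound gives

$$1/\sigma=O(r^3/\beta^2)=O(1/\sigma_*).$$

Every accepted step therefore satisfies

$$\ell=O(\beta b),\qquad U_1=O(r^2/\beta),\qquad \|s\|=o(r). \tag{25}$$

**The radius.** Consider an accepted step. If $R\ge\theta_+r/2$, then (19) and (24) give $E\le(1-\eta_1/2+o(1))\Delta$. So $R_{\mathrm{tr}}<R$ by (22).

If $R\le2\theta_-r$, then (19), (20), (22) and $\sigma\le C_*\beta^2/r^3$ give

$$\frac E\Delta\ge(1-o(1))\frac{\beta}{2\sqrt\sigma\,R^{3/2}}\ge(1-o(1))\frac{(r/R)^{3/2}}{2\sqrt{C_*}}\ge2 .$$

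So $R_{\mathrm{tr}}>R$ by (22). In every case $|R_{\mathrm{tr}}-R|=o(r)$ by (25). Thus $R$ remains in $[\theta_-r,\theta_+r]$.

**Accumulated changes.** By (25), an accepted step raises $bz$ by $b^2U_1/\alpha_1=O(b^2r/\beta)$. Over at most $(\beta b)^{-2}$ iterations, the total increase is $O(r/\beta^3)=o(1)$. Hence $h_1=4/5+o(1)$, which closes the induction.

By (13) and (25), an accepted step lowers $F$ by at most $\beta\ell\le C'\beta^2b$, for a constant $C'$. Take $\theta_2=\min\{1,1/(6C')\}$. The total decrease is then at most $1/(6b)$, so $F\ge0$ by Lemma 5. ∎

### A.7 Proof of Lemma 7

**Step 1: truncation.** Fix smooth nondecreasing functions $\Theta$ and $\Theta_0$ on $\mathbf R$ as follows. The function $\Theta$ is the identity on $[-5,5]$ and is constant on each side outside $[-6,6]$. The function $\Theta_0\ge-3$ is the identity on $[-2,\infty)$ and is constant on $(-\infty,-3]$. Put

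$$\hat f=\Theta_0(a+z),\qquad g^{(1)}=1-\Theta(bz)+\tfrac12\Theta(\|w\|^2),\qquad g^{(2)}=\tfrac12\big(\Theta(\|p\|^2)-1\big).$$

These functions equal $F$, $h_1$ and $h_2$ on $\Omega$. They satisfy the bounds in statement 1, uniformly in $b\le1$. Both constraints are negative at $x^\circ=(0,2/b,0,0)$.

**Step 2: ties in the ratio tests.** The guided iterates and trial points form a finite set. Choose a compactly supported smooth function $\Psi$ that is constant near each of these points, with value minus the $a$-coordinate of the point. Put $f=\hat f+t\Psi$, with $t>0$ small.

Every trial step lowers $a$ by $\pi\ell>0$. Replacing $F$ by $f$ therefore lowers $\mathrm{ared}$ by $t\pi\ell$, and leaves the steps, $\mathrm{pred}$ and the penalty parameters unchanged. For small $t$, no ratio equals $\eta_1$ or $\eta_2$, and the tests in (8) give the outcomes of the guided run. Fix such a $t$, small enough that $t\Psi$ and its derivatives up to order $N$ are bounded by $1$ and lie within the required accuracy.

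**Step 3: data for the third constraint.** Let $\zeta>0$ and $y_0=(\zeta,\zeta,\zeta^2)$. We define points $(x_k,y_k)$ recursively, using the weights and acceptance decisions of the guided run. We show by induction that, as $\zeta\to0$,

$$x_k\to\bar x_k,\qquad y_k^{(i)}/y_0^{(i)}\to1\quad(i=1,2,3). \tag{26}$$

At a new iterate $x_k$, project the guide at $\bar x_k$ onto the null space of $\nabla h(x_k)^T$ and normalise it. Call the result $\omega$, and put $\pi=-\nabla f(x_k)^T\omega$. Since $\nabla h$ has rank two, $\omega$ and $\pi$ converge to their guided values. Prescribe

$$g^{(3)}(x_k)=-\frac{\zeta^2}2,\qquad \nabla g^{(3)}(x_k)=-y_k^{(3)}\left(\frac{\nabla f+\pi\omega}{\mu}+\frac{\nabla h_1}{y_k^{(1)}}+\frac{\nabla h_2}{y_k^{(2)}}\right). \tag{27}$$

Each term in parentheses is orthogonal to $\omega$, so $J_k(\omega,0)=0$. Moreover,

$$(\nabla f,-\mu e)+J_k^T(\mu Y_k^{-1}e)=-\pi(\omega,0). \tag{28}$$

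The right-hand side lies in the null space of $J_k$. Hence the least-squares multiplier at this point is $\mu Y_k^{-1}e$. It is positive, so the sign safeguard of [1] is not used. The same holds at all earlier iterates. Thus the components of $\lambda_k$ are asymptotic to $\mu/\zeta$, $\mu/\zeta$ and $\mu/\zeta^2$. Prescribe

$$\nabla^2g^{(3)}(x_k)=\frac{\mu I-\lambda_k^{(1)}\nabla^2h_1-\lambda_k^{(2)}\nabla^2h_2}{\lambda_k^{(3)}}. \tag{29}$$

Since $\nabla^2f(x_k)=0$, the exact Hessian is $B_k=\mu I$. All the data in (27) and (29) are $O(\zeta)$.

**Step 4: the steps.** As $\zeta\to0$, the pair $(c_k,J_k)$ tends to $(h,\nabla h^T)$ at $\bar x_k$, padded with zeros. The objective of (3) is strictly convex and locally uniformly coercive, so its unconstrained minimiser depends continuously on $(c_k,J_k)$. This minimiser therefore tends to the guided normal step, with slack components tending to zero. For small $\zeta$ it satisfies the bounds in (3). By its optimality condition, it lies in the range of $J_k^T$.

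Now let $J_kv=0$. By (28), $B_k=\mu I$ and $u_k\perp v$,

$$q_k(u_k+v)-q_k(u_k)=-\pi(\omega,0)^Tv+\tfrac\mu2\|v\|^2 .$$

Hence the exact solution of (4) is $v_k=\ell(\omega,0)$, where $\mu\ell+\sigma_k\ell^2=\pi$. Its bound constraints are inactive, and it converges to the guided tangential step. This proves (26) at index $k+1$, together with the corresponding statement for the trial point. It also proves (C1) and (C3).

**Step 5: interpolation.** Distinct accepted steps lead to distinct guided iterates, because $a$ decreases strictly. For each distinct iterate $\bar x_j$ with $j<K$, fix a smooth cutoff $\chi_j$ equal to $1$ near $\bar x_j$. Choose the supports compact, disjoint, independent of $\zeta$ and not containing $x^\circ$. Let $G_j$ and $H_j$ be the gradient and Hessian prescribed in (27) and (29), and set

$$g^{(3)}(x)=-\frac{\zeta^2}2+\sum_j\chi_j(x)\Big(G_j^T(x-x_j)+\tfrac12(x-x_j)^TH_j(x-x_j)\Big).$$

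For small $\zeta$, this function has the prescribed data at every $x_j$. It tends to zero uniformly as $\zeta\to0$, together with its derivatives up to order $N$. Also $g^{(3)}(x^\circ)<0$. This proves statement 1.

**Step 6: the decisions.** At all iterates and trial points, $c$ converges to the guided value of $h$, padded with zero. The changes in the barrier term tend to zero, because all the slack ratios tend to $1$. So $\Delta_k$, $\mathrm{npred}_k>0$ and $\tilde\nu_k$ converge to their guided values.

By regularity, (5) selects the same branches for small $\zeta$, and $\nu_k$ converges as well. Then $\rho_k$ converges to the ratio obtained in Step 2, which differs from $\eta_1$ and $\eta_2$. There are only finitely many iterations. Hence, for small $\zeta$, every outcome agrees with the guided one, and the outcome-based update produces the same weights. The constructed sequence is therefore the run of ARCBIP.

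Finally, $c_k>0$ because $h(\bar x_k)>0$ and $y_k^{(3)}\sim\zeta^2$. Statement 3 follows from (26), (27) and the choice of $t$. ∎
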